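# Robust Tensor Principal Component Analysis: The Exact Threshold for Deterministic Corruption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust tensor principal component analysis (RTPCA) separates a tensor of low tubal rank from a sparse tensor by minimizing the tensor nuclear norm plus a multiple of the $\ell_1$ norm. Shen, Zhang and Kong proved that it succeeds against every corruption when the incoherence of the low-rank part, times the number of errors per slice, is below $1/12$. This paper determines the true threshold for typical low-rank tensors. For an $n\times n\times N$ tensor of tubal rank $R$ with uniformly distributed singular tensors, the critical value of that product is $(1+o(1))\sqrt{2nN/\pi}$, provided that $R\log^3(nN)=o(n)$ and $RN=o(n^2)$. The errors may depend arbitrarily on the low-rank tensor. The admissible regularization parameters are also determined. The same proof shows that nuclear norm minimization completes the tensor after an adversary deletes a constant fraction of every slice.

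## 1 Introduction

Color images, videos and spectral measurements are 3-way tensors, and some of their entries are often grossly wrong. The t-product [2] gives such tensors a singular value decomposition, a rank and a nuclear norm. Given $\mathcal X=\mathcal L_0+\mathcal E_0\in\mathbb R^{n\times n\times N}$, with $\mathcal L_0$ of tubal rank $R$ and $\mathcal E_0$ sparse, RTPCA [3] solves

$$\min_{\mathcal L,\mathcal E}\ \|\mathcal L\|_*+\gamma\|\mathcal E\|_1\quad\text{subject to}\quad \mathcal L+\mathcal E=\mathcal X. \tag{1}$$

Most guarantees for (1) assume randomly placed errors. Shen, Zhang and Kong [1] removed this assumption. They proved exact recovery, for a suitable $\gamma$, whenever

$$\mathrm{inc}(\mathcal L_0)\,\deg_{\max}(\mathcal E_0)<1/12.$$

Here $\mathrm{inc}(\mathcal L_0)\ge\sqrt{R/n}$ measures incoherence, and $\deg_{\max}$ is the largest number of errors in a horizontal or lateral slice. Their condition allows at most $\sqrt{n/R}/12$ errors among the $nN$ entries of a slice. It leaves open how much deterministic corruption (1) really tolerates. They also ask for a deterministic analysis of tensor completion.

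This paper answers the first question for typical $\mathcal L_0$ and gives a result on the second. Its contributions are as follows.

- **The exact threshold.** The constant $1/12$ is replaced by $(1+o(1))\sqrt{2nN/\pi}$, and no choice of $\gamma$ does better (Theorem 3). When $RN\gg\log n$, the critical fraction of errors per slice is $\sqrt{2/(\pi RN)}$.
- **The range of $\gamma$.** Recovery holds between an explicit value $\gamma_*$ and $1/\|\mathrm{sign}(\mathcal E_0)\|$ (Theorem 1). Theorem 2 gives obstructions at both ends.
- **Deterministic completion.** A constant fraction of each slice may also be deleted by an adversary who sees $\mathcal L_0$. The constant does not depend on $R$ or $N$ (Corollary 1).

Only the singular tensors of $\mathcal L_0$ are random. Remark 1 shows that some assumption beyond incoherence is unavoidable.

### 1.1 Related Work

The analysis in [1] extends the rank-sparsity incoherence of Chandrasekaran et al. [5]. For matrices, Hsu, Kakade and Zhang [6] and Chen et al. [7] raised the tolerance of the convex program to order $1/\mathrm{inc}^2\le n/R$ errors per row and column. The paper [7] also treats erasures, and its experiments use the all-ones blocks that appear in Theorem 2. Netrapalli et al. [8] reach the same order by a nonconvex method, and Wu [9] analyzes a nonconvex method for the t-product under incoherence. The threshold found here exceeds $1/\mathrm{inc}^2$ by a factor of order at least $\sqrt{RN}$. Constant fractions of errors are handled in [3, 4, 10], but with random supports.

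For matrices, entrywise bounds on random subspaces already suggest the order $n/\sqrt R$ up to logarithms. The exact threshold requires a different dual certificate. The usual one starts from $\mathcal U*\mathcal V^\top$, whose largest entry is too large by an unbounded factor. The one used here starts from a smoothed sign of that tensor.

Several ingredients are borrowed:

- The model is the tensor form of the random orthogonal model [11].
- Linearizing a sign with the factor $\sqrt{2/\pi}$ is familiar from one-bit sensing [12].
- Hermite expansions are standard for kernel matrices [13].
- Repeated truncation and correction follows Lyubarskii and Vershynin [14] and the golfing scheme [15].

The main new step is Lemma 4. It makes a certificate vanish on an adversarial set while barely increasing its entries or changing it in spectral norm.

### 1.2 Organization of the Paper

Section 2 fixes the notation, the model and the cited tools. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

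## 2 Notations and Preliminaries

Put $M=nN$ and $k=RN$. The block circulant matrix $\mathrm{bcirc}(\mathcal X)$ has as its $(s,s')$ block the frontal slice of $\mathcal X$ with index $s-s'$ modulo $N$. This map turns t-products and tensor transposes into matrix products and transposes. The tensor spectral and nuclear norms are
$$\|\mathcal X\|=\|\mathrm{bcirc}(\mathcal X)\|,\qquad \|\mathcal X\|_*=N^{-1}\|\mathrm{bcirc}(\mathcal X)\|_*.$$
The *Fourier slices* of a tensor are its frontal slices after a discrete Fourier transform along the tubes.

**Definition 1 (Incoherence).** Let $\mathrm{bcirc}(\mathcal L)=U\Sigma V^\top$ be a compact SVD. Then $\mathrm{inc}(\mathcal L)$ is the largest Euclidean norm of a row of $U$ or $V$. This agrees with [1] when all Fourier slices have the same rank.

**Definition 2 (Sparsity).** A set of entries is *$\delta$-sparse* if it contains at most $\delta M$ entries of each horizontal and each lateral slice.

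By Schur's test, $\|\mathrm{sign}(\mathcal E)\|\le\deg_{\max}(\mathcal E)$ for every tensor $\mathcal E$.

**Definition 3 (Random orthogonal model).** Let $\mathcal A,\mathcal B\in\mathbb R^{n\times R\times N}$ have independent standard normal entries. Put
$$\mathcal U=\mathcal A*(\mathcal A^\top*\mathcal A)^{-1/2},\qquad \mathcal V=\mathcal B*(\mathcal B^\top*\mathcal B)^{-1/2},\qquad \mathcal L_0=\mathcal U*\mathcal S*\mathcal V^\top .$$
The Fourier slices of $\mathcal S$ are arbitrary positive diagonal matrices. Whenever this model is used, it is assumed that
$$n\to\infty,\qquad R\log^3(nN)=o(n). \tag{2}$$

The parameters $R$ and $N$ may stay bounded, so matrices are included. "With high probability" (w.h.p.) means with probability tending to one. The letter $C$ and the symbol $\lesssim$ refer to absolute constants, and $z$ is a standard normal variable.

Three known results are used.

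**(T1) Gaussian concentration [16].** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean, or its median, by more than $s$ with probability at most $e^{-s^2/(2L^2)}$.

**(T2) Matrix Chernoff bound [17].** Let $X_i$ be independent positive semidefinite $M\times M$ matrices with $\|X_i\|\le L$. If $t\ge6\|\sum\mathbb EX_i\|$, then $\mathbb P(\|\sum X_i\|\ge t)\le M2^{-t/L}$.

**(T3) VC bounds [18, 19].** Suppose that a family of sets has $p$ real parameters, and membership of each point is decided by the signs of three polynomials of degree at most two in the parameters. Then its VC dimension is at most $Cp$. A class of $[-1,1]$-valued functions whose subgraphs have VC dimension $v$ contains, for every probability measure, an $L^2$ net of radius $\zeta$ and size at most $(C/\zeta)^{Cv}$.

## 3 Main Results

### 3.1 Exact Recovery under Deterministic Corruption

The critical regularization parameter is
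$$\gamma_*=\sqrt{\frac{\pi}{2nN}}\ \mathrm{inc}(\mathcal L_0).$$
To allow a set $\Gamma$ of missing entries, consider
$$\min_{\mathcal L,\mathcal E}\ \|\mathcal L\|_*+\gamma\|\mathcal E\|_1\quad\text{subject to}\quad \mathcal L+\mathcal E=\mathcal L_0+\mathcal E_0\ \text{ outside }\Gamma, \tag{3}$$
where $\mathcal E_0$ vanishes on $\Gamma$. Problem (1) is the case $\Gamma=\emptyset$.

**Theorem 1.** For every $\epsilon\in(0,1)$ there is $\delta>0$, depending only on $\epsilon$, such that the following holds w.h.p. in the random orthogonal model. For all $\gamma$, $\mathcal E_0$ and $\Gamma$ satisfying
$$\gamma\ge(1+\epsilon)\gamma_*,\qquad \gamma\,\|\mathrm{sign}(\mathcal E_0)\|\le1-\epsilon,\qquad \Gamma\cup\mathrm{support}(\mathcal E_0)\text{ is $\delta$-sparse},$$
the pair $(\mathcal L_0,\mathcal E_0)$ is the unique minimizer of (3).

A single event covers all $\mathcal E_0$ and $\Gamma$, so both may be chosen after $\mathcal L_0$ is seen. Taking $\mathcal E_0=0$ and $\epsilon=1/2$ gives the completion result.

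**Corollary 1.** There is an absolute constant $\delta>0$ such that, w.h.p., the following holds for every $\delta$-sparse $\Gamma$. Among the tensors that agree with $\mathcal L_0$ outside $\Gamma$, the unique one of least nuclear norm is $\mathcal L_0$.

### 3.2 Characterization of the Threshold

Let $d(\gamma)$ be the largest $d\le M$ such that $(\mathcal L_0,\mathcal E_0)$ is the unique minimizer of (1) whenever $\deg_{\max}(\mathcal E_0)\le d$. Set $d(\gamma)=-1$ if this fails for $\mathcal E_0=0$. The best possible tolerance is $d_*=\max_\gamma d(\gamma)$.

**Theorem 2.**

(a) Let $\mathcal L_0\ne0$ be arbitrary. If $(\mathcal L_0,\mathcal E_0)$ minimizes (1) for some $\mathcal E_0$, then $\gamma\ge\mathrm{inc}(\mathcal L_0)/\sqrt{nN}$. Moreover, for every $\gamma>0$,
$$d(\gamma)<\min\{1/\gamma+N,\ 2/\gamma+n\}.$$

(b) Fix $\epsilon>0$. In the random orthogonal model, w.h.p., no pair $(\mathcal L_0,\mathcal E_0)$ minimizes (1) for any $\gamma\le(1-\epsilon)\gamma_*$.

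Combining the two theorems gives the main result.

**Theorem 3.** In the random orthogonal model with $RN=o(n^2)$, w.h.p.,
$$\boxed{\ \mathrm{inc}(\mathcal L_0)\,d_*=(1+o(1))\sqrt{2nN/\pi}\ }$$
If also $RN/\log n\to\infty$, then
$$\frac{d_*}{nN}=(1+o(1))\sqrt{\frac{2}{\pi RN}} .$$
Without the assumption $RN=o(n^2)$, both statements hold with a factor between $1-o(1)$ and $2+o(1)$.

**Remark 1.** Theorem 3 cannot hold for every incoherent tensor. Let the first frontal slice of $\mathcal L_0$ consist of $R$ equal diagonal blocks of ones, and let the other slices vanish. Then $\mathrm{inc}(\mathcal L_0)^2=R/n$. The corruption $\mathcal E_0=-\mathcal L_0$ erases it with only $n/R$ errors per slice.

**Remark 2.** For $N=o(n)$, Theorems 1 and 2 show that the customary parameter $\gamma=1/\sqrt{nN}$ of [3] has $d(\gamma)=(1+o(1))\sqrt{nN}$. Lowering $\gamma$ towards $\gamma_*$ multiplies the tolerance by about $\sqrt{2/\pi}/\mathrm{inc}(\mathcal L_0)$.

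## 4 Proofs for Main Results

Tensors are identified with their block circulant matrices, called *circulant* below, and all norms are now matrix norms. This multiplies the objective of (3) by $N$. The columns of a circulant matrix fall into classes of $N$ cyclic shifts. Every columnwise choice is made once per class and then shifted, so all matrices constructed below are circulant.

Write $A=\mathrm{bcirc}(\mathcal A)/\sqrt M$ and $B=\mathrm{bcirc}(\mathcal B)/\sqrt M$. Let $U,V$ be the matrices of $\mathcal U,\mathcal V$, and let $\beta=\mathrm{inc}(\mathcal L_0)$. The rows of these $M\times k$ matrices are $a_x,b_y,u_x,v_y$. For a square matrix $D$, the vector $d_y$ is its $y$-th column. The Euclidean norm is $|\cdot|$.

The symbol $P_\Psi$ denotes restriction to a set $\Psi$ of coordinates or entries. Put $P_U=UU^\top$ and $P_V=VV^\top$, with complements $P_U^\perp$ and $P_V^\perp$. The projections for the tangent space $T$ at $\mathcal L_0$ are
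$$P_TX=P_UX+XP_V-P_UXP_V,\qquad P_{T^\perp}X=P_U^\perp XP_V^\perp .$$

Each Fourier block of $A$ is a real or complex $n\times R$ Gaussian matrix with entries of variance $1/n$. Also, $M|a_x|^2$ is chi-square with $k$ degrees of freedom. Standard Gaussian estimates and a union bound therefore give, w.h.p.,
$$\|A^\top A-\mathrm{Id}\|=o(1),\qquad k+\log n\lesssim M\beta^2\lesssim k+\log n,\qquad \|A_i\|^2\lesssim\frac{R+\log M}{n}. \tag{4}$$
Here $A_i$ consists of the $N$ rows belonging to the $i$-th horizontal slice, and the same bounds hold for $B$. In particular $\|U-A\|=o(1)$ and $|u_x-a_x|=o(|a_x|)$. Always $\beta^2\ge k/M$, and w.h.p. $\beta^2=(1+o(1))k/M$ if $k\gg\log n$.

Fix an auxiliary accuracy $\varepsilon\in(0,1/4)$, and define the smoothed sign
$$\varphi(t)=\max\{-1,\min\{1,t/\varepsilon\}\}.$$
Each of Lemmas 1–5 also has a transposed version, with $A$ and $B$ exchanged.

### 4.1 Properties of the Singular Tensors

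**Lemma 1.** W.h.p., the following hold uniformly.

(a) $\|u\|_1\le(\sqrt{2/\pi}+o(1))\sqrt M\,|u|$ for $u$ in the range of $U$.

(b) $\|P_\Psi U\|\le2(\#\Psi/M)^{1/4}+o(1)$ for every set $\Psi$ of rows.

(c) $\big|\sqrt{\pi/(2M)}\,U^\top\varphi(\sqrt M Aw)-w/|w|\big|\lesssim\varepsilon$ for $1/2\le|w|\le2$.

*Proof.* The first step is to show that, for each fixed 1-Lipschitz function $F$, w.h.p.,
$$\sup_{|w|\le3}\Big|\frac1M\sum_xF\big(\sqrt M(Aw)_x\big)-\mathbb EF(|w|z)\Big|=o(1). \tag{5}$$
By using a finite grid of radii and rescaling $F$, it suffices to treat $|w|=1$. For $|w|\le1$ put
$$G(w)=\frac1M\sum_x\mathbb E_zF\Big(\sqrt M(Aw)_x+\sqrt{1-|w|^2}\,z\Big).$$

Split $\mathbb R^k$ into its real frequency subspaces, each of dimension at most $2R$. The restrictions of $A$ to these subspaces are independent and have orthogonal ranges. In fixed orthonormal bases of the subspaces, round the coordinates of a unit vector $w$ towards zero to multiples of $M^{-2}$. This changes $G$ by $o(1)$.

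Let $w^{(\ell)}$ be the sum of the $2^\ell-1$ largest frequency components of the rounded vector. The pair $(w^{(\ell)},w^{(\ell+1)})$ takes at most $\exp(C2^\ell R\log M)$ values. Fix one pair, and condition on $A$ at the frequencies of $w^{(\ell)}$. The conditional mean of $G(w^{(\ell+1)})$ is $G(w^{(\ell)})$.

Each new component has norm at most $2^{-\ell/2}$, and $\|A\|_F=\|\mathcal A\|_F/\sqrt n$. Hence $G(w^{(\ell+1)})$ is $(2^\ell n)^{-1/2}$-Lipschitz in the remaining Gaussian variables. By (T1) and a union bound, w.h.p. all increments are $O(\sqrt{R\log M/n})$ in absolute value. There are $O(\log M)$ levels and $G(0)=\mathbb EF(z)$, so (2) gives (5).

Part (a) is the case $F(t)=|t|$.

For (b), fix $p>0$, let $\tau=p^{-1/4}$, and apply (5) to $\min\{t^2,\tau^2\}/(2\tau)$. For $|w|=1$ and $\#\Psi\le pM$, this and (4) give
$$|P_\Psi Aw|^2\le p\tau^2+\mathbb E(z^2-\tau^2)_++o(1)\le4\sqrt p+o(1).$$
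By monotonicity, finitely many values of $p$ give (b) to any fixed accuracy.

For (c), take $F'=\varphi$. The empirical average in (5) is then convex in $w$, with gradient $A^\top\varphi(\sqrt MAw)/\sqrt M$. The function $\mathbb EF(|w|z)$ has Hessian of norm at most $1/\varepsilon$. Its gradient is $\kappa(|w|)w/|w|$, where
$$\kappa(s)=\mathbb E\,z\varphi(sz)=\sqrt{2/\pi}+O(\varepsilon^2)\qquad(s\ge1/2).$$
Comparing difference quotients with step $\varepsilon^2$ shows that the two gradients differ by at most $\varepsilon+o(1)$. Finally, replace $A^\top$ by $U^\top$ using (4). ∎

Rows of unusual length will be treated separately. Let $k_0=k_0(\varepsilon)$ be large, and define
$$I=\begin{cases}\{x:\ |a_x|\sqrt{M/k}\notin[1-\varepsilon,1+\varepsilon]\},&k\ge k_0,\\ \{x:\ M|a_x|^2>(\log n)^{1/4}\},&k<k_0.\end{cases}$$
Define $J$ from $B$ in the same way.

The sum $\sum_{x\in I}(|a_x|^2+k/M)$ is an average of $n$ independent variables. For $k\ge k_0$, their first two moments are $O(k^2e^{-\varepsilon^2k/C})$. For $k<k_0$, their mean tends to zero. So, w.h.p.,
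$$\|P_IU\|_F+\|P_JV\|_F\lesssim\varepsilon,\qquad \#I,\ \#J\le\varepsilon^2M, \tag{6}$$
and $\#I,\#J=o(M)$ when $k<k_0$.

Put $\sigma=\sqrt k/M$ and
$$D^\circ=\sqrt{\pi/2}\ \sigma\,\varphi(AB^\top/\sigma),$$
with $\varphi$ applied entrywise. Then $\|D^\circ\|_\infty\le\sqrt{\pi/2}\,\sigma\le\gamma_*$.

**Lemma 2.** If $k\ge k_0$, then w.h.p. $\|(D^\circ-UV^\top)P_{J^c}\|\lesssim\varepsilon$.

*Proof.* Condition on $B$. The entries in column $y$ of $G=AB^\top/\sigma$ are normal with standard deviation $s_y=|b_y|\sqrt{M/k}$. Put
$$Y_{xy}=\varphi(G_{xy})-\kappa(s_y)G_{xy}/s_y\quad(y\notin J),\qquad Y_{xy}=0\quad(y\in J).$$
Since $\sqrt{\pi/2}\,\kappa(s_y)/s_y=1+O(\varepsilon)$ for $y\notin J$, it suffices to prove $\|Y\|^2\le\varepsilon^2M^2/k$.

As a function of $G_{xy}/s_y$, the variable $Y_{xy}$ has variance at most one and no Hermite component of degree below three. Thus $|\mathbb EY_{xy}Y_{xy'}|\le|c_{yy'}|^3$, where $c_{yy'}$ is the cosine of the angle between $b_y$ and $b_{y'}$.

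For $y,y'\notin J$ and $w=b_y/|b_y|$, we have $|c_{yy'}|\le2\sqrt{M/k}\,|(Bw)_{y'}|$. Hence $\sum_{y'}c_{yy'}^2\lesssim M/k$, and only $O(M/\sqrt k)$ of these cosines exceed $k^{-1/4}$ in absolute value. Applying Lemma 1(b) to that set gives
$$\|\mathbb EY^\top Y\|\le M\max_y\sum_{y'}|c_{yy'}|^3\lesssim\big(k^{-1/4}+o(1)\big)M^2/k .$$
For large $k_0$, the left side is therefore at most $\varepsilon^2M^2/(6k)$.

The blocks $Y_i$ belonging to different horizontal slices are independent. Each unnormalized Fourier coefficient of a tube of $Y$ has mean zero. By (4), its squared Lipschitz constant in $\mathcal A$ is $O(\varepsilon^{-2}N(1+R^{-1}\log M))$. By (T1), w.h.p.,
$$\max_i\|Y_i\|^2\le L:=C\varepsilon^{-2}M(1+R^{-1}\log M)\log M .$$
Apply (T2) to the matrices $Y_i^\top Y_i\,\mathbf 1\{\|Y_i\|^2\le L\}$ with $t=\varepsilon^2M^2/k$. By (2), $t/L\gg\log M$, which finishes the proof. ∎

The next lemma bounds the correlation of $U$ and $D^\circ$ with truncations of low-rank tensors. It needs three definitions.

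- An *atom* is a tensor whose $(i,i',s)$ entry is $\mathrm{Re}(p_iq_{i'}\omega^s)$, where $p,q\in\mathbb C^n$ and $\omega^N=1$. Its matrix has rank at most two.
- The truncation function is $\chi(t)=t\,\mathbf 1\{|t|\le1\}$.
- A pair $(\psi,W)$ is *admissible* if either $\psi(t)=t$ and $W$ is any circulant $M\times k$ matrix with $\|W\|\le2$, or $\psi(t)=\varepsilon\sigma\varphi(t/\sigma)$ and $W=P_{J^c}B$.

In both admissible cases $\psi$ is odd and 1-Lipschitz. The rows of $W$ are denoted by $w_y$.

**Lemma 3.** Fix $\zeta\in(0,1/2)$. W.h.p., the following holds for all $j\ge1$, all sums $\Phi$ of $j$ atoms, all shift-invariant weights $\vartheta_y\ge0$, and all admissible pairs. With $\hat F=M^{-1/2}\chi(\Phi)\,\mathrm{diag}(\vartheta)$,
$$|\langle\psi(AW^\top),\hat F\rangle|\lesssim\sqrt{j\log(1/\zeta)}\,\big(\|\hat F\|_F+\zeta|\vartheta|\big)+\zeta\sum_y\vartheta_y|w_y| .$$

*Proof.* Let $\mathscr Y_j$ be the set of all matrices $M^{-1/2}\chi(\Phi)$. Their columns have norm at most one.

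There are at most $N^j$ choices of the roots $\omega$. Given these, each entry of $\Phi$ is quadratic in $4nj$ real parameters. Whether $\chi(t)>\theta$ is decided by the signs of $t-1$, $t+1$ and $t-\theta$. So (T3) applies with $v\lesssim nj$.

Every probability vector $\nu$ on the $n$ lateral slices is at most twice the normalization of $(\lceil n\nu_i\rceil)_i$. There are at most $8^n$ such normalized vectors. Taking a net for each of them gives a deterministic set $\mathscr N_j\subset\mathscr Y_j$ with
$$\log\#\mathscr N_j\lesssim nj\log(1/\zeta)$$
and the following property. For every $Y\in\mathscr Y_j$ and every shift-invariant probability vector $\nu$ on the columns, some $Y'\in\mathscr N_j$ satisfies
$$\sum_y\nu_y|Y_{\cdot y}-Y'_{\cdot y}|^2\le\zeta^2. \tag{7}$$

Condition on $B$, with $\|B\|\le2$. For $Y'\in\mathscr N_j$ define
$$\Delta(\mathcal A)=\sup\Big\{\big|\langle\psi(AW^\top),Y'\mathrm{diag}(\vartheta)\rangle\big|-\zeta\sum_y\vartheta_y|w_y|\Big\}.$$
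The supremum runs over admissible pairs and over weights with $\|Y'\mathrm{diag}(\vartheta)\|_F\le1$. This function is nonnegative and $2/\sqrt n$-Lipschitz in $\mathcal A$.

Its median is zero. To see this, consider the two kinds of admissible pair.

- The variable $|A^\top Y'_{\cdot y}|$ has mean at most $\sqrt{R/n}$ and is $n^{-1/2}$-Lipschitz.
- For the nonlinear pair, $\langle\psi(Aw_y),Y'_{\cdot y}\rangle$ has mean zero and is $|w_y|n^{-1/2}$-Lipschitz.

By (T1), with probability $1-o(1)$ their absolute values are at most $\zeta$ and $\zeta|w_y|$, respectively, for all $y$. In that case $\Delta=0$.

A second use of (T1), with a union bound over all $j$ and all $Y'\in\mathscr N_j$, gives $\Delta\lesssim\sqrt{j\log(1/\zeta)}$ for all of them, w.h.p.

Given $\Phi$, $\vartheta$ and $W$, let $\nu$ be the average of the normalizations of $(\vartheta_y^2)_y$ and $(\vartheta_y|w_y|)_y$. The claim is trivial if either vector vanishes. Choose $Y'$ by (7). Replacing $Y$ by $Y'$ changes the Frobenius norm by $O(\zeta|\vartheta|)$. Since $|\psi(Aw_y)|\le2|w_y|$, it changes the inner product by $O(\zeta\sum_y\vartheta_y|w_y|)$. The bound on $\Delta$ and homogeneity in $\vartheta$ finish the proof. ∎

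### 4.2 Certificates That Vanish on a Prescribed Set

Simply zeroing a matrix on an adversarial set can change it greatly in spectral norm. The next lemma shows that the remaining entries can compensate.

**Lemma 4.** Put $g=\lceil\varepsilon^{-6}\rceil$ and $K=16^g$. W.h.p., the following holds for every shift-invariant set $\Omega$ with at most $K^{-12}M$ entries per column, in both of these cases:

(i) $D$ is circulant, $\|D\|\le1$, and its columns lie in the range of $U$. Put $\alpha_y=|d_y|$ and $\Lambda=K^2$.

(ii) $k\ge k_0$ and $D=D^\circ P_{J^c}$. Put $\alpha_y=\sqrt{k/M}$ and $\Lambda=1$.

There is a circulant $Q$ with $\|Q-D\|\lesssim\varepsilon$ and
$$P_\Omega Q=0,\qquad |q_y-d_y|\le C\varepsilon\alpha_y,\qquad |Q_{xy}|\le|D_{xy}|+C\varepsilon\Lambda\alpha_y/\sqrt M. \tag{8}$$

*Proof.* Use Lemma 3 with $\zeta=K^{-6}$. In both cases,
$$\|D\|\lesssim1,\qquad \|P_U^\perp D\|\lesssim\varepsilon,\qquad |d_y|\lesssim\alpha_y,$$
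where case (ii) uses Lemma 2. Also $D=\lambda\psi(AW^\top)$ for an admissible pair, with $\lambda\lesssim1/\varepsilon$ and $|w_y|\lesssim\alpha_y$.

The circulant matrices satisfying (8) form a compact convex set. The spectral and nuclear norms remain dual on circulant matrices, by averaging over shifts. By the minimax theorem, it suffices to show the following: for each circulant $H$ with $\|H\|_*=1$, some $Q$ satisfying (8) has $\langle D-Q,H\rangle\lesssim\varepsilon$. By continuity, assume that no column of $H$ vanishes outside $\Omega$.

**Step 1: choice of scales.** The SVDs of the Fourier slices write $H$ as a sum of atoms with mutually orthogonal row spaces and column spaces. Order them by their Frobenius norms $\sigma_1\ge\sigma_2\ge\cdots$, so that $\sum\sigma_i\le1$. Let $H_{>j}$ be the sum of all but the first $j$ atoms. Then
$$\sum_{p\ge0}2^{p/2}\|H_{>2^p}\|_F\le\sum_{p\ge0}2^{p/2}\sum_{q\ge p}2^{q/2}\sigma_{2^q}\lesssim\sum_q2^q\sigma_{2^q}\lesssim1 .$$
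Some residue class $p_0\in\{0,\dots,g-1\}$ modulo $g$ contributes $O(1/g)$ to the left side. Put $j_0=0$, $j_\ell=2^{p_0+(\ell-1)g}$ for $\ell\ge1$, and $\tau_\ell=\|H_{>j_\ell}\|_F$. Since $2^g=K^{1/4}$ and $\tau_0\le1$,
$$\sum_{\ell\ge1}\sqrt{j_\ell}\,\tau_\ell\lesssim1/g,\qquad \sum_{\ell\ge0}\sqrt{j_{\ell+1}}\,\tau_\ell\lesssim K^{1/8}. \tag{9}$$

**Step 2: one column.** Fix a column $h$ of $H$ and drop the index $y$. In this step $\Omega$ denotes its part in that column. Let
$$\rho=\max\big\{\langle e,h\rangle:\ P_\Omega e=0,\ |e|\le1,\ \|e\|_\infty\le\Lambda/\sqrt M\big\}>0,$$
and let $e$ attain the maximum. By duality, $P_{\Omega^c}h=r+r'$ with $|r|\le\rho$ and $\|r'\|_1\le\rho\sqrt M/\Lambda$.

Let $t_\ell$ be the corresponding column of $H_{>j_\ell}$. Put $f_\ell=h-t_\ell$ and $m_\ell=|t_\ell|+\rho$. The column *stops* at the first level $\ell$ with $m_\ell\le K\rho$. Such a level exists because $t_\ell$ eventually vanishes.

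At each level up to the stopping level, with the index $\ell$ omitted, define
$$\vartheta=\varepsilon^{-2}\Lambda m\min\{m/\rho,K\},\qquad \Psi=\Omega\cup\{x:|f_x|>\vartheta/\sqrt M\}.$$
Let $\hat f$ be $f$ with its entries of absolute value above $\vartheta/\sqrt M$ set to zero. Since $\vartheta\le K^4m$,
$$\zeta\vartheta\le m/K^2,\qquad |P_\Omega\hat f|\le m/K^2. \tag{10}$$
Outside $\Omega$ we have $f=(r-t)+r'$, and therefore
$$\min\{f_x^2,\vartheta^2/M\}\le4(r-t)_x^2+2\vartheta|r'_x|/\sqrt M .$$
The right side sums to at most $4m^2+2\vartheta\rho/\Lambda\le6m^2/\varepsilon^2$. Adding the contribution of $\Omega$ gives
$$|\hat f|^2\le7m^2/\varepsilon^2,\qquad \#\Psi/M\le7m^2/(\varepsilon\vartheta)^2. \tag{11}$$

*Before the stopping level*, $\rho<m/K$ and $m\le2|t|$. Enlarge $\Psi$ by the at most $M/K$ coordinates where $|r'_x|>m/\sqrt M$. The enlarged set has size $O(M/K)$. Outside it, $t+\hat f$ equals $r+r'$ and has norm at most $\rho+\sqrt{\rho m}\le2m/\sqrt K$. The whole vector $t+\hat f$ has norm $O(m/\varepsilon)$. By Lemma 1(b),
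$$|P_U(t+\hat f)|\lesssim\varepsilon^{-1}K^{-1/4}|t|. \tag{12}$$

*At the stopping level*, (11) reads $\#\Psi/M\le7(\varepsilon\rho/(\Lambda m))^2$. It follows that
$$|P_\Psi d|\lesssim\varepsilon\alpha\rho/m. \tag{13}$$
In case (ii), this holds because $\|d\|_\infty\lesssim\alpha/\sqrt M$. In case (i), it follows from Lemma 1(b), $\Lambda=K^2$ and $m/\rho\le K$.

Using the set $\Psi$ of the stopping level, define
$$q=P_{\Psi^c}d+C_1\varepsilon\alpha\,e,$$
where the absolute constant $C_1$ is chosen below. The resulting matrix $Q$ satisfies (8).

**Step 3: summing over the columns.** For a column that stops at level $\ell$,
$$P_\Psi h=\sum_{i<\ell}(t_i-t_{i+1})-\hat f_\ell+\big(P_\Psi t_\ell+P_\Omega\hat f_\ell\big).$$
By (10) and (13), the inner product of $d$ with the last bracket is $O(\varepsilon\alpha\rho)$.

Let $H_\ell$ have column $t_\ell-t_{\ell+1}$ wherever the column stops after level $\ell$. Let $\hat F_\ell$ have column $\hat f_\ell$ wherever it stops at level $\ell$. Their other columns are zero, and $\hat F_0=0$. Then
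$$\langle D-Q,H\rangle\le\sum_{\ell\ge0}\langle D,H_\ell\rangle+\sum_{\ell\ge1}|\langle D,\hat F_\ell\rangle|+(C-C_1)\varepsilon\sum_y\alpha_y\rho_y. \tag{14}$$

Rescaling or deleting lateral slices preserves atoms. So any shift-invariant selection of the truncated columns $\hat f_\ell$ has the form required by Lemma 3, with $j=j_\ell$.

For the second sum in (14), note that a column stopping at $\ell\ge1$ has $m_\ell\le|t_\ell|+2|t_{\ell-1}|/K$ and $\zeta\vartheta\le\rho/K$. Lemma 3 and (9)–(11) give
$$\sum_{\ell\ge1}|\langle D,\hat F_\ell\rangle|\lesssim\frac{\sqrt g}{\varepsilon^2}\sum_{\ell\ge1}\sqrt{j_\ell}\Big(\tau_\ell+\frac{\tau_{\ell-1}}K\Big)+\frac1{\varepsilon K}\sum_y\alpha_y\rho_y\lesssim\varepsilon+\varepsilon\sum_y\alpha_y\rho_y .$$

For the first sum, note that the $H_\ell$ are column restrictions of disjoint groups of atoms of $H$. Thus $\sum\|H_\ell\|_*\le1$, and
$$\sum_\ell\langle D,H_\ell\rangle\lesssim\varepsilon+\sum_\ell\|P_UH_\ell\|_* .$$
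Let $D_\ell$ be the partial isometry in the polar decomposition of $P_UH_\ell$. It is circulant, its columns lie in the range of $U$, and $\|D_\ell\|_F^2\le2j_{\ell+1}$. Write the nonzero columns of $H_\ell$ as
$$-\hat f_\ell+(t_\ell+\hat f_\ell)-t_{\ell+1}.$$
Pair the three terms with $D_\ell$, using Lemma 3, (12) and Cauchy–Schwarz, respectively. This gives
$$\|P_UH_\ell\|_*=\langle D_\ell,H_\ell\rangle\lesssim\varepsilon^{-1}\sqrt{gj_\ell}\,\tau_\ell+\varepsilon^{-1}K^{-1/4}\sqrt{j_{\ell+1}}\,\tau_\ell+\sqrt{j_{\ell+1}}\,\tau_{\ell+1}.$$
By (9), the sum over $\ell$ is $O(\varepsilon^{-1}g^{-1/2}+\varepsilon^{-1}K^{-1/8})=O(\varepsilon)$.

None of these constants depends on $C_1$. Taking $C_1$ large in (14) proves the lemma. ∎

For a matrix $X$, let $\eta(X)$ be the largest norm of a column of $U^\top X$ or a row of $XV$. Note that $\eta(X)=\eta(P_TX)$.

**Lemma 5.** There are $\delta_\varepsilon,C_\varepsilon>0$ such that, w.h.p., the following hold for every $\delta_\varepsilon$-sparse $\Omega$.

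(a) For each circulant $D$ with columns in the range of $U$, there is a circulant $Q$ vanishing on $\Omega$ with
$$\|Q-D\|\le\varepsilon\|D\|,\qquad |q_y-d_y|\le\varepsilon|d_y|,\qquad \|q_y\|_\infty\le C_\varepsilon|d_y|/\sqrt M.$$

(b) For each circulant $X$, there is a circulant $Q$ vanishing on $\Omega$ with
$$P_TQ=P_TX,\qquad \|Q\|\lesssim\|X\|,\qquad \|Q\|_\infty\lesssim\big(\eta(X)+\beta\|X\|\big)/\sqrt M .$$

*Proof.* (a) Normalize $\|D\|=1$ and use Lemma 4(i), with a small constant multiple of $\varepsilon$ as its accuracy. Before applying it, add to $\Omega$ all entries with $|D_{xy}|>2K^6|d_y|/\sqrt M$. There are at most $K^{-12}M/4$ of these in each column. The three bounds follow.

(b) Use (a) with accuracy $1/8$, so that its constants are absolute. Start from $X_0=P_TX$. Given $X_i\in T$, split it as $D+D'$ with $D=P_UX_i$ and $D'=P_U^\perp X_iP_V$. The columns of $D$ have norm at most $\eta(X_i)$. The rows of $D'$ have norm at most $\eta(X_i)+\beta\|X_i\|$.

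Approximate $D$ by $Q_i$ using (a), and $D'$ by $Q_i'$ using its transposed version. Put $X_{i+1}=P_T(X_i-Q_i-Q_i')$. Since $P_T$ at most doubles the spectral norm, $\|X_{i+1}\|\le\|X_i\|/2$.

The rows of $D$ have norm at most $\beta\|X_i\|$. By the entrywise bound in (a), the rows of $Q_i$ have norm at most
$$C\|D\|_F/\sqrt M\le C\sqrt{k/M}\,\|X_i\|\le C\beta\|X_i\|.$$
The same bounds hold for the columns of $D'$ and $Q_i'$. Consequently
$$\eta(X_{i+1})\le\eta(X_i)/4+C\beta\|X_i\|.$$
It follows that $\sum_i(\eta(X_i)+\beta\|X_i\|)\lesssim\eta(X)+\beta\|X\|$. The series $Q=\sum_i(Q_i+Q_i')$ therefore converges and has the stated properties. ∎

### 4.3 Proof of Theorem 1

The proof has two steps. Lemma 6 gives an approximate subgradient whose entries are barely larger than $\gamma_*$. It is then corrected to an exact dual certificate.

**Lemma 6.** If $\delta$ is small enough in terms of $\varepsilon$, then w.h.p. every $\delta$-sparse $\Omega$ admits a circulant $Q^\circ$ vanishing on $\Omega$ with
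$$\|Q^\circ\|_\infty\le(1+C\varepsilon)\gamma_*,\qquad \|Q^\circ-UV^\top\|\lesssim\varepsilon,\qquad \eta(Q^\circ-UV^\top)\lesssim\sqrt\varepsilon\,\beta .$$

*Proof.* First define $Q^\circ$ on the main block $I^c\times J^c$.

Suppose that $k\ge k_0$. Let $Q^{\rm c}$ and $Q^{\rm r}$ be given by Lemma 4(ii) and its transposed version, and restrict all matrices to the main block. The columns of $Q^{\rm c}-D^\circ$ have norm $O(\varepsilon\beta)$. Hence only $O(\varepsilon M)$ of its rows have norm above $\sqrt\varepsilon\beta$. Let $Q^\circ$ equal $Q^{\rm r}$ on these rows and $Q^{\rm c}$ on the others.

On the block, the entries of $Q^\circ$ are at most $(1+C\varepsilon)\gamma_*$ in absolute value, and $\|Q^\circ-D^\circ\|\lesssim\varepsilon$. All rows of $Q^\circ-D^\circ$ have norm $O(\sqrt\varepsilon\beta)$. So do its columns, because only $O(\varepsilon M)$ entries of size $O(\beta/\sqrt M)$ were exchanged in each. By Lemma 2, the block is within $O(\varepsilon)$ of the corresponding block of $UV^\top$.

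Suppose that $k<k_0$. On the block, let $Q^\circ=P_{\Omega^c}(UV^\top)$. Its entries are $O((\log n)^{1/4}/M)$, which is $o(\gamma_*)$ by (4). Lemma 1(b), applied to each column, gives
$$\|P_\Omega(UV^\top)\|_F\le(2\delta^{1/4}+o(1))\sqrt{k_0}\le\varepsilon$$
for small $\delta$.

In both cases, let column $y\in J$ of $Q^\circ$ be
$$\sqrt{\pi/(2M)}\ |v_y|\ \varphi\big(\sqrt MAv_y/|v_y|\big),$$
with its entries in $\Omega$ and in the rows $I$ set to zero. Define the rows $x\in I$ symmetrically. These entries are at most $\gamma_*$ in absolute value. By (6), the parts of $Q^\circ$ and $UV^\top$ outside the main block have Frobenius norm $O(\varepsilon)$. This proves the first two bounds.

It remains to show that $|U^\top q^\circ_y-v_y|\lesssim\sqrt\varepsilon\beta$ for every $y$. The bound for rows is symmetric.

- For $y\in J$, use Lemma 1(c). The zeroed entries contribute $O((\varepsilon+\sqrt\delta)\beta)$.
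- For $y\notin J$ and $k\ge k_0$, the full column $q^\circ_y$ is within $O(\sqrt\varepsilon\beta)$ of $d^\circ_y$. Lemma 1(c) with $w=b_y\sqrt{M/k}$ gives $|U^\top d^\circ_y-v_y|\lesssim\varepsilon\beta$.
- For $y\notin J$ and $k<k_0$, Lemma 1(b) and $\#I=o(M)$ give $|q^\circ_y-Uv_y|\lesssim\varepsilon\beta$. ∎

*Proof of Theorem 1.* Take $\varepsilon$ to be a small absolute multiple of $\epsilon^2$, and then take $\delta$ small in terms of $\varepsilon$. Let $\Omega=\Gamma\cup\mathrm{support}(E_0)$, $Z=\gamma\,\mathrm{sign}(E_0)$ and $b=\gamma\sqrt M$. Then $b\ge\beta$ and $\|Z\|\le1-\epsilon$. The rows and columns of $Z$ have norm at most $\sqrt\delta\,b$.

**Approximating $P_TZ$.** The matrix $P_UZP_V$ has Frobenius norm at most $b\sqrt{\delta M}$. So the set $\Psi$ of its columns of norm above $\delta^{1/4}b$ has size at most $\sqrt\delta M$. By Lemma 1(b),
$$\|P_UZP_VP_\Psi\|\le2\delta^{1/8}+o(1)\le\varepsilon.$$
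Apply Lemma 5(a) to $P_UZ$ and to $-P_UZP_VP_{\Psi^c}$, and apply its transposed version to $ZP_V$. The sum $Q'$ of the three resulting matrices vanishes on $\Omega$ and satisfies
$$\|P_TZ-Q'\|\le4\varepsilon,\qquad \|Q'\|_\infty\le3C_\varepsilon\delta^{1/4}\gamma\le\varepsilon\gamma .$$

**Exact correction.** Put $X=(Q^\circ-UV^\top)+(P_TZ-Q')$, with $Q^\circ$ from Lemma 6. Then $\|X\|\lesssim\varepsilon$. Since $\eta(P_TZ)=\eta(Z)\le\sqrt\delta b$ and $\eta(Q')\le\varepsilon b$, also $\eta(X)\lesssim\sqrt\varepsilon b$.

Lemma 5(b) gives $Q''$ vanishing on $\Omega$, with $P_TQ''=P_TX$, $\|Q''\|\lesssim\varepsilon$ and $\|Q''\|_\infty\lesssim\sqrt\varepsilon\gamma$. Define
$$Q=Q^\circ+Z-Q'-Q''=UV^\top+P_{T^\perp}Z+X-Q''.$$
Then $P_TQ=UV^\top$ and $P_\Omega Q=Z$. By the choice of $\varepsilon$,
$$\|P_{T^\perp}Q\|\le1-\epsilon+C\varepsilon<1,\qquad \|P_{\Omega^c}Q\|_\infty\le\frac{\gamma}{1+\epsilon}+C\sqrt\varepsilon\,\gamma<\gamma .$$

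**Uniqueness.** This is the standard argument of [1, 5], with missing entries included. Let $(L_0+H,E)$ be feasible for (3). The subgradient inequalities show that its objective exceeds that of $(L_0,E_0)$ by at least
$$\langle UV^\top-Z,H\rangle+\|P_{T^\perp}H\|_*+\gamma\|P_{\Omega^c}H\|_1+\gamma\|P_\Gamma E\|_1 .$$
Since $UV^\top-Z=P_{\Omega^c}Q-P_{T^\perp}Q$, this is at least
$$\big(1-\|P_{T^\perp}Q\|\big)\|P_{T^\perp}H\|_*+\big(\gamma-\|P_{\Omega^c}Q\|_\infty\big)\|P_{\Omega^c}H\|_1+\gamma\|P_\Gamma E\|_1 .$$
The last expression is positive unless $P_\Gamma E=0$ and $H$ is an element of $T$ supported on $\Omega$. In that case, apply Lemma 1(b) to the columns of $P_UH$ and the rows of $P_U^\perp HP_V$. It gives
$$\|H\|_F=\|P_\Omega H\|_F\le(4\delta^{1/4}+o(1))\|H\|_F.$$
Hence $H=0$ and $E=E_0$. ∎

### 4.4 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* If $(L_0,E_0)$ minimizes (1), then some subgradient $Q$ of the nuclear norm at $L_0$ has $\|Q\|_\infty\le\gamma$. Every such subgradient satisfies $QV=U$ and $Q^\top U=V$. By symmetry, assume that $|v_y|=\beta$ for some $y$. Then
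$$\beta^2=\langle q_y,Uv_y\rangle\le\gamma\|Uv_y\|_1 .$$
For every $L_0$, the right side is at most $\gamma\sqrt M\beta$, which proves the first claim of (a). In the random model, Lemma 1(a) improves this bound by the factor $\sqrt{2/\pi}+o(1)$, which proves (b).

Since $\beta\ge M^{-1/2}$, the first claim gives $d(\gamma)=-1$ for $\gamma<1/M$. So assume that $\gamma\ge1/M$.

For $p\le n$ and $\ell\le N$, take the cyclic autocorrelation of the indicator of an interval of length $\ell$, divided by $\ell$. This tube is nonnegative, has nonnegative Fourier coefficients, has first entry $1$, and sums to $\ell$. It has $\min\{2\ell-1,N\}$ nonzero entries.

Let $\mathcal E_0$ carry this tube at every position of a $p\times p$ block and vanish elsewhere. Its tensor nuclear norm is $p$, and its tensor $\ell_1$ norm is $p^2\ell$. If $\gamma p\ell\ge1$, the triangle inequality shows that $(\mathcal L_0+\mathcal E_0,0)$ is at least as good as $(\mathcal L_0,\mathcal E_0)$. Two choices satisfy this condition.

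- For $\ell=N$ and $p=\lceil1/(\gamma N)\rceil$, we get $\deg_{\max}(\mathcal E_0)<1/\gamma+N$.
- For $p=n$ and $\ell=\lceil1/(\gamma n)\rceil$, we get $\deg_{\max}(\mathcal E_0)<2/\gamma+n$. ∎

*Proof of Theorem 3.* Fix $\epsilon\in(0,1)$ and take $\gamma=(1+\epsilon)\gamma_*$. By (4), $1/(\gamma M)\lesssim(k+\log n)^{-1/2}\to0$. So, for large $n$, every $\mathcal E_0$ with $\deg_{\max}(\mathcal E_0)\le(1-\epsilon)/\gamma$ has $\delta$-sparse support. It also satisfies $\gamma\|\mathrm{sign}(\mathcal E_0)\|\le1-\epsilon$. Since $\epsilon$ is arbitrary and $\gamma_*\to0$, Theorem 1 gives $\gamma_*d_*\ge1-o(1)$.

Conversely, Theorem 2 gives
$$\gamma_*d_*\le\min\{1+\gamma_*N,\ 2+\gamma_*n\}+o(1).$$
By (4), $(\gamma_*N)^2\lesssim(RN+\log n)/n^2$, which tends to zero when $RN=o(n^2)$. In every case $\gamma_*\min\{n,N\}\lesssim\beta\to0$, which gives the upper bound $2+o(1)$.

Finally, $\beta=(1+o(1))\sqrt{R/n}$ when $RN/\log n\to\infty$. This yields the formula for $d_*/(nN)$. ∎

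## 5 Conclusion

For typical low-tubal-rank tensors, the product of incoherence and slice degree introduced in [1] decides whether RTPCA corrects every deterministic corruption. Its critical value is $\sqrt{2nN/\pi}$. The two obstructions are separate. A small $\gamma$ moves part of $\mathcal L_0$ into the sparse component, and a large $\gamma$ moves a block of errors into the low-rank component. Asymptotically, no interaction between $\mathcal L_0$ and $\mathcal E_0$ lowers the threshold further.

The results are asymptotic and are stated for square frontal slices. The constant $\delta$ produced by the proof is very small. The exact constant when $RN\gtrsim n^2$ remains open, as do the threshold at tubal rank proportional to $n$ and the largest fraction of deletions allowed in Corollary 1.
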